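# Unbiased covariance estimation in non-decomposable Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model prescribes the zeros of the inverse covariance (concentration) matrix. For decomposable graphs, Wiesel, Eldar and Hero derived the minimum variance unbiased estimator (MVUE) of this matrix and proved that it dominates the maximum likelihood estimator (MLE). We derive the MVUE for every graph. If the graph has degeneracy $\delta$, the MVUE exists with $\delta+3$ samples and has finite variance with $\delta+5$ samples, whatever the dimension, maximum degree or treewidth. It is an explicit weighted average of a non-iterative unbiased estimator, and reduces to the known formula on decomposable graphs. Both sample sizes are optimal whenever the graph has a clique of size $\delta+1$. On every graph, $\delta+3$ is at most twice the necessary number plus one. We also establish Stein's unbiased risk estimate (SURE) for all graphs and improve on both the MLE and the MVUE. The dominance of the MVUE does not extend: its mean-squared error can exceed that of the MLE by a factor proportional to the dimension.

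## I. Introduction

Estimating a covariance matrix from few samples requires structural assumptions. Gaussian graphical models express them as conditional independence relations, or equivalently as zeros of the concentration matrix [2]. The finite sample theory is most complete for decomposable graphs, where the likelihood factors over cliques and separators. Wiesel, Eldar and Hero [1] used this factorization to find the MVUE, and showed that it dominates the MLE in mean-squared error (MSE). Bayes estimators for the same graphs appear in [3]. Many graphs of interest, such as grids and sensor networks, are not decomposable, and [1] left their treatment open.

Existing methods give two routes to an unbiased estimator on a general graph. One applies the formula of [1] to a triangulation, and needs $\mathrm{tw}+3$ samples, where $\mathrm{tw}$ is the treewidth. The other rescales the neighborhood estimators of [4], [5], and needs $\Delta+3$ samples, where $\Delta$ is the maximum degree. Both numbers can be arbitrarily large on the same planar graph.

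A related line of work asks when the MLE exists. The required sample size is at most the generic completion rank of the graph [6], and at most $\delta+1$, where $\delta\le\min\{\Delta,\mathrm{tw}\}$ is the degeneracy [7], [8]. See also [9]. These results concern generic data. Unbiasedness is an integrability property, and so it also depends on the behavior near exceptional data.

In this paper, we extend the MVUE theorem of [1] to every graph, using $\delta+3$ samples. For example, eight samples suffice on all planar graphs. We prove a lower bound that matches this number within essentially a factor of two on all graphs, and exactly on a class that strictly contains the decomposable ones. We also show that the degeneracy cannot be replaced by the generic completion rank plus any constant. Finally, we examine which dominance results of [1] remain true.

Several of our tools are borrowed. The link between unbiased estimation of a natural parameter and differentiation of the density is due to Hudson [10]. Differentiating the density of a statistic by means of a vector field on the sample space is standard in Malliavin calculus [11], and appears in [12], [13]. Node-by-node constructions of partial Gram matrices are used in [7], [14]. The new ingredients in our main theorem are a triangular vector field with an explicit divergence, and a moment bound showing that its singularities do not accumulate along paths of the graph.

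Section II defines the model and the problem. Section III presents the MVUE and the sample size bounds. Section IV treats SURE and dominance, and Section V concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The matrix $X_P$ consists of the columns of $X$ indexed by $P$, and $A_{P,Q}$ is a submatrix of $A$. The operator $[\cdot]^0$ pads a block with zeros to size $p\times p$. Terms indexed by an empty set vanish, and an empty determinant equals one.

## II. Covariance estimation in general graphical models

### A. Graphs and their sparsity

Let $\mathcal G=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$. The set $E$ contains all loops, but neighbors and degrees are counted without them. Let $\mathcal L$ be the space of symmetric matrices that vanish outside $E$, with the trace inner product. Let $\pi$ be the orthogonal projection onto $\mathcal L$, and let $\mathcal K=\{K\in\mathcal L:K\succ0\}$.

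We use three graph parameters.

- The *clique number* $\omega$ is the largest size of a complete set of nodes.
- The *degeneracy* $\delta$ is the largest minimum degree of a subgraph. Always $\omega\le\delta+1$, with equality for decomposable graphs.
- The *generic completion rank* $\mathrm{gcr}$ is the least $n$ for which $\{\pi(X^TX):X\in\mathbb R^{n\times p}\}$ has positive Lebesgue measure in $\mathcal L$ [6], [9].

Let $P_j$ be the set of neighbors of $j$ that are smaller than $j$, and let $d_j=|P_j|$. We number the nodes so that $d_j\le\delta$ for all $j$. Such a numbering is found by repeatedly deleting a node of least degree and reversing the order of deletion.

The degeneracy is small in many non-decomposable models:

- *Grids:* A rectangular grid has $\delta\le2$. Connecting a fusion center to all its nodes gives $\delta\le3$.
- *Planar networks:* Every planar graph has $\delta\le5$.
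- *Growing networks:* Start from a complete graph on $d+1$ nodes and connect each new node to any $d$ existing nodes. Then $\delta=d$ and $\omega=d+1$.

### B. Problem formulation

The rows of the $n\times p$ matrix $X$ are independent $\mathcal N(0,K^{-1})$ vectors, with $K\in\mathcal K$ unknown. Its *columns* are $x_1,\dots,x_p\in\mathbb R^n$. Put
$$\bar S=X^TX,\qquad S=\pi(\bar S).$$
The density of $X$ is proportional to $e^{-\operatorname{Tr}(KS)/2}$ and $\mathcal K$ is open in $\mathcal L$, so $S$ is complete and sufficient.

An estimator $\hat K(X)\in\mathcal L$ is unbiased if it is integrable with mean $K$ for every $K\in\mathcal K$. Its risk is $\mathrm{MSE}(\hat K)=\mathbb E\|\hat K-K\|^2$. We seek the unbiased estimator of least MSE, and the least sample size $u(\mathcal G)$ at which an unbiased estimator exists. As in [1], estimates are not required to be positive semidefinite.

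## III. Minimum variance unbiased estimation

### A. Decomposable graphs

Let $C_1,\dots,C_J$ be a perfect sequence of cliques of a decomposable graph [2], with separators $D_k=C_k\cap(C_1\cup\dots\cup C_{k-1})$. The MVUE of [1, Theorem 1] is
$$\sum_{k=1}^J\Phi(C_k)-\sum_{k=2}^J\Phi(D_k),\qquad \Phi(F)=(n-|F|-1)\big[(\bar S_{F,F})^{-1}\big]^0. \tag{1}$$
It is obtained by differentiating the product formula for the density of $S$. General graphs have no such formula.

### B. Arbitrary graphs

We differentiate in the data space instead. The regression of $x_j$ on its earlier neighbors defines
$$Q_j=X_{P_j}(X_{P_j}^TX_{P_j})^{-1},\quad \beta_j=Q_j^Tx_j,\quad \Pi_j=I-Q_jX_{P_j}^T,\quad r_j=\Pi_jx_j.$$
Given $A\in\mathcal L$, compute the columns of $W=[w_1,\dots,w_p]$ in order by
$$\begin{aligned}
c_j&=A_{jj}-2\beta_j^TA_{P_j,j}+2\beta_j^TW_{P_j}^TX_{P_j}\beta_j,\\
w_j&=Q_j\big(A_{P_j,j}-W_{P_j}^Tx_j\big)+\Pi_jW_{P_j}\beta_j+\frac{c_j}{2\|r_j\|^2}\,r_j .
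\end{aligned} \tag{2}$$
The recursion is designed so that moving $X$ with velocity $W$ moves $S$ with velocity $A$. It is linear in $A$, so there is a unique $\hat K_{\rm U}(X)\in\mathcal L$ such that, for all $A\in\mathcal L$,
$$\operatorname{Tr}(\hat K_{\rm U}A)=\sum_{j=1}^p\ell_j,\qquad \ell_j=(n-d_j-2)\frac{c_j}{\|r_j\|^2}-2\operatorname{Tr}(Q_j^TW_{P_j}). \tag{3}$$
Each entry of $\hat K_{\rm U}$ is thus computed by one pass through the nodes.

Next we average $\hat K_{\rm U}$ over data sets with the same statistic $S$. Let $\xi_1,\dots,\xi_p$ be independent $\mathcal N(0,I_n)$ vectors. Construct the columns of $Y$ in order by
$$\begin{aligned}
\rho_j&=S_{jj}-S_{j,P_j}(Y_{P_j}^TY_{P_j})^{-1}S_{P_j,j},\\
y_j&=Y_{P_j}(Y_{P_j}^TY_{P_j})^{-1}S_{P_j,j}+\sqrt{\rho_j}\,\frac{\Pi_j(Y)\xi_j}{\|\Pi_j(Y)\xi_j\|},
\end{aligned}$$
and give $Y$ the weight
$$\lambda=\prod_{j=1}^p\rho_j^{(n-d_j-2)/2}\det(Y_{P_j}^TY_{P_j})^{-1/2}.$$
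If an inverse does not exist or some $\rho_j\le0$, the draw has weight zero and contributes nothing.

**Theorem 1.** *Let $\mathcal G$ be any graph, let $q\ge1$, and let $n>\delta+2q$. Then $\hat K_{\rm U}$ and*
$$\hat K_{\rm MVUE}(S)=\frac{\mathbb E_\xi\{\lambda\,\hat K_{\rm U}(Y)\}}{\mathbb E_\xi\{\lambda\}} \tag{4}$$
*exist with probability one, are unbiased, and have finite $q$th moments for every $K\in\mathcal K$. The estimator (4) minimizes the MSE among unbiased estimators at every $K$. In particular, it exists for $n\ge\delta+3$ and has finite variance for $n\ge\delta+5$.*

*If $\mathcal G$ is decomposable and its nodes are numbered in order of appearance in $C_1,\dots,C_J$, then both estimators equal (1).*

The proof is in Appendix A. On a non-decomposable graph, $\hat K_{\rm U}$ may depend on the numbering, and we claim no optimality for it. The MVUE does not depend on the numbering. It is a ratio of two integrals, which can be evaluated by independent Monte Carlo draws.

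### C. Necessary sample size

The next theorem applies to all unbiased estimators.

**Theorem 2.** *Let $q\ge1$. If an unbiased estimator has a finite $q$th moment at some $K\in\mathcal K$, then*
$$n>\omega-1+2q\qquad\text{and}\qquad n\ge\mathrm{gcr}\ge1+\delta/2 .$$

The proof is in Appendix B. Together, Theorems 1 and 2 give
$$\max\{\omega+2,\ \mathrm{gcr}\}\ \le\ u(\mathcal G)\ \le\ \delta+3\ \le\ 2\,\mathrm{gcr}+1. \tag{5}$$
When $\omega=\delta+1$, as in the growing networks above, the condition $n>\delta+2q$ is necessary and sufficient for every $q\ge1$. In particular, (1) is defined for $n\ge\omega$ but is unbiased only for $n\ge\omega+2$.

Decomposable graphs have $\mathrm{gcr}=\omega$ and hence $u(\mathcal G)=\mathrm{gcr}+2$. One might expect this to hold on all graphs up to an additive constant. It does not.

**Theorem 3.** *For every integer $a\ge1$ there is a graph with*
$$\mathrm{gcr}\le2a+4,\qquad \delta\le3a+3,\qquad u(\mathcal G)\ge3a+2.$$

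The construction is in Appendix C. On these graphs, $\delta+3$ is within four samples of the optimum, while the lower bound in (5) is asymptotically too small by a factor of at least $3/2$.

## IV. Stein's unbiased risk estimate (SURE)

The SURE identity of [1, Theorem 2] is stated for general graphs, but it presupposes an MVUE that can be evaluated. The following version accepts any unbiased estimator, such as (3), and makes the regularity conditions explicit. Let $\mathcal Q=\{\pi(\Sigma):\Sigma\succ0\}$, an open convex cone in $\mathcal L$, and write
$$\operatorname{div}H=\sum_{e\in E}\frac{\partial H_e}{\partial S_e},$$
where each unordered pair is counted once.

**Theorem 4.** *Let $U$ be an unbiased estimator and let $H:\mathcal Q\to\mathcal L$ be measurable. Suppose that each $H_e$ is continuously differentiable in $S_e$ for almost all values of the other coordinates. If $\|H\|(1+\|U\|)$ and all $\partial H_e/\partial S_e$ are integrable at $K$, then*
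$$\mathbb E\operatorname{Tr}(HK)=\mathbb E\{\operatorname{Tr}(HU)+2\operatorname{div}H\}. \tag{6}$$

The proof is in Appendix B.

### A. MLE and MVUE are inadmissible

Both inadmissibility results of [1] hold on every graph. The corrections below are in the spirit of those for complete graphs [15], and the proof of part (b) follows [1, Theorem 4]. We use the likelihood equations $\pi(\hat K_{\rm MLE}^{-1})=S/n$ [2], which imply
$$(\hat K_{\rm MLE}S)_{ii}=n,\qquad i=1,\dots,p. \tag{7}$$

**Theorem 5.** *Let $\mathcal G$ be any graph and let $n\ge5$.*

*(a) Suppose the MLE exists with probability one and has finite MSE. With $\tau_i=\sum_jS_{ij}^2$ and $D=\operatorname{diag}(1/\tau_i)$,*
$$\mathrm{MSE}(\hat K_{\rm MLE}-DS-SD)\le\mathrm{MSE}(\hat K_{\rm MLE})-4\sum_i\mathbb E\,\tau_i^{-1}.$$

*(b) Suppose the MVUE exists and has finite MSE. Then*
$$\mathrm{MSE}\big(\hat K_{\rm MVUE}-2\operatorname{diag}(1/S_{ii})\big)=\mathrm{MSE}(\hat K_{\rm MVUE})-4\sum_i\mathbb E\,S_{ii}^{-2}.$$

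*Proof.* The variables $\tau_i^{-1}\le S_{ii}^{-2}$ are integrable because $n\ge5$.

For (a), note that $x_i^T\nabla_{x_i}\tau_i=2\tau_i+2S_{ii}^2$ lies between $2\tau_i$ and $4\tau_i$. Integrate by parts in the radius $\|x_i\|$. The boundary term at the origin is $O(\|x_i\|^{n-4})$ and vanishes, so
$$\mathbb E\frac{(KS)_{ii}}{\tau_i}=\mathbb E\operatorname{div}_{x_i}\frac{x_i}{\tau_i}\le(n-2)\,\mathbb E\,\tau_i^{-1}.$$
Put $H=DS+SD$. By (7),
$$\mathbb E\operatorname{Tr}\big(H(\hat K_{\rm MLE}-K)\big)=2\sum_i\mathbb E\frac{n-(KS)_{ii}}{\tau_i}\ge4\sum_i\mathbb E\,\tau_i^{-1}.$$
Also $\|H\|^2\le4\|DS\|^2=4\sum_i\tau_i^{-1}$. Expanding the squared error proves (a).

For (b), put $H=2\operatorname{diag}(1/S_{ii})$. By (6), the change in MSE is
$$\mathbb E\{\|H\|^2+4\operatorname{div}H\}=(4-8)\sum_i\mathbb E\,S_{ii}^{-2}.\qquad\blacksquare$$

Projecting either estimator onto the closure of $\mathcal K$ makes it positive semidefinite without increasing its error [1, Theorem 5].

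### B. MVUE need not dominate MLE

On decomposable graphs, the MSE of the MVUE never exceeds that of the MLE [1, Theorem 3]. On general graphs, this fails even up to a constant factor.

**Theorem 6.** *There are constants $C$ and $m_0$ with the following property. Let $\mathcal G$ be the complete bipartite graph with parts of sizes $m\ge m_0$ and $2m$, and let $m+5\le n\le2m$. Then at $K=I$,*
$$\mathrm{MSE}(\hat K_{\rm MLE})\le Cm,\qquad \frac{2m(m-1)}{n-m-1}\le\mathrm{MSE}(\hat K_{\rm MVUE})<\infty .$$
*For $n=m+5$, the ratio of the two risks is therefore at least a constant times $p$.*

*Proof.* The MLE bound is proved in Appendix D. Since $\delta=m$, Theorem 1 shows that the MVUE has finite MSE.

Split $X=[X_{(1)},X_{(2)}]$ according to the parts, and let $B=X_{(1)}^TX_{(2)}$ be the $m\times2m$ block of $S$, with columns $b_j$. Put $\Gamma=(BB^T)^{-1}$. Given $X_{(1)}$, the matrix $BB^T$ is Wishart with $2m$ degrees of freedom and scale $X_{(1)}^TX_{(1)}$. Two applications of the inverse Wishart mean give
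$$\mathbb E\operatorname{Tr}\Gamma=\frac{m}{(m-1)(n-m-1)}.$$

Let $H\in\mathcal L$ have zero diagonal and off-diagonal blocks $\Gamma B$ and $B^T\Gamma$. Then $\|H\|^2=2\operatorname{Tr}\Gamma$. Almost every coordinate line avoids the rank deficient matrices $B$, and
$$\frac{\partial(\Gamma B)_{ij}}{\partial B_{ij}}=\Gamma_{ii}(1-b_j^T\Gamma b_j)-(\Gamma b_j)_i^2 .$$
These derivatives are bounded in absolute value by $\operatorname{Tr}\Gamma$, and their sum is $(m-1)\operatorname{Tr}\Gamma$. Theorem 4 and the Cauchy–Schwarz inequality give
$$2(m-1)\,\mathbb E\operatorname{Tr}\Gamma=\mathbb E\operatorname{Tr}\big(H(K-\hat K_{\rm MVUE})\big)\le\big(2\,\mathbb E\operatorname{Tr}\Gamma\cdot\mathrm{MSE}(\hat K_{\rm MVUE})\big)^{1/2}.$$
Rearranging proves the lower bound. ∎

## V. Conclusion and future work

We derived the MVUE of the concentration matrix on an arbitrary graph, and showed that the degeneracy determines the required sample size up to a factor of two. SURE and the inadmissibility of the MLE and the MVUE extend to all graphs. The dominance of the MVUE over the MLE does not.

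The exact value of $u(\mathcal G)$ remains open for general graphs with $\omega\le\delta$. By (5) and Theorem 3, the worst asymptotic ratio $u(\mathcal G)/\mathrm{gcr}$ lies between $3/2$ and $2$. It would also be useful to identify the non-decomposable graphs on which the MVUE dominates the MLE.

## Appendix A. Construction of the MVUE

We prove Theorem 1. With probability one, any $\delta+1$ columns of $X$ are linearly independent, so (2) and (3) are well defined. By linearity, we may assume that $|A_{ij}|\le1$ for all $i,j$.

*Step 1: The velocity of $S$.* Write $P=P_j$. From (2),
$$X_P^Tw_j=A_{P,j}-W_P^Tx_j.$$
Using $x_j=X_P\beta_j+r_j$, we also get
$$\begin{aligned}
x_j^Tw_j&=\beta_j^T(A_{P,j}-W_P^Tx_j)+r_j^TW_P\beta_j+c_j/2\\
&=\beta_j^TA_{P,j}-\beta_j^TW_P^TX_P\beta_j+c_j/2=A_{jj}/2.
\end{aligned}$$
These equations cover every edge and loop, so
$$\pi(X^TW+W^TX)=A. \tag{8}$$

*Step 2: Moments.* For $i\in P_j$, let $a_{ij}$ be the distance from $x_i$ to the span of $\{x_k:k\in P_j\setminus\{i\}\}$. Column $i$ of $Q_j$ has norm $1/a_{ij}$. Put
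$$R=1+\|X\|,\qquad \mu_j=1+\sum_{i\in P_j}\frac{1+\|w_i\|}{a_{ij}}.$$
We have $|(\beta_j)_i|\le R/a_{ij}$, $\|X_{P_j}\beta_j\|\le R$ and $\|r_j\|\le R$. Hence $|c_j|\le2R^2\mu_j$, and each of the first two terms of $w_j$ has norm at most $R\mu_j$. It follows that
$$1+\|w_j\|\le\frac{4R^2\mu_j}{\|r_j\|},\qquad |\ell_j|\le\frac{4nR^2\mu_j}{\|r_j\|^2},\qquad \mu_j\le1+4R^2\sum_{i\in P_j}\frac{\mu_i}{\|r_i\|\,a_{ij}}.$$
Iterate the last inequality. Both $\|w_j\|$ and $|\ell_j|$ are then bounded by a polynomial in $R$ times a finite sum of products
$$Z=Z_0\cdots Z_s,\qquad Z_t=\frac1{\|r_{j_t}\|\,a_{j_tj_{t+1}}}\quad(t<s),\qquad Z_s=\frac1{\|r_{j_s}\|^2}.$$
The sum runs over the increasing paths $j_0<\dots<j_s=j$ of $\mathcal G$, with $s\ge0$.

Choose $\sigma$ with $\sigma^{-2}<\lambda_{\min}(K)$. Any polynomial in $R$ times the density of $X$ is at most a constant times the density of independent $\mathcal N(0,\sigma^2)$ entries. It therefore suffices to bound $\mathbb EZ^q$ under the latter law.

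Condition on the columns outside the path. Each $Z_t$ is the reciprocal of a product of two distances from $x_{j_t}$ to subspaces of dimension at most $\delta$. The subspaces are spanned by columns indexed by $P_{j_t}$ or by $P_{j_{t+1}}\setminus\{j_t\}$. Because the path is increasing, *the only path nodes in these sets are among $j_0,\dots,j_{t-1}$.*

Thus $Z_t$ involves no later path column. Given the earlier ones, each of its two distances is distributed as $\sigma\chi_\nu$ for some $\nu\ge n-\delta$. The Cauchy–Schwarz inequality gives
$$\mathbb E\{Z_t^q\mid x_{j_0},\dots,x_{j_{t-1}}\}\le\kappa:=\sigma^{-2q}\,\mathbb E\chi_{n-\delta}^{-2q},$$
and $\kappa<\infty$ because $n-\delta>2q$. Integrating out $x_{j_s},\dots,x_{j_0}$ in that order yields $\mathbb EZ^q\le\kappa^{s+1}$. Hence $\ell_j$ and $R\|w_j\|$ have finite $q$th moments at every $K$.

*Step 3: Unbiasedness.* The matrices $Q_j$, $\Pi_j$ and $W_{P_j}$ do not depend on $x_j$. The divergences in $x_j$ of the first two terms of $w_j$ are therefore $-\operatorname{Tr}(Q_j^TW_{P_j})$ and $\operatorname{Tr}(Q_j^T\Pi_jW_{P_j})=0$. The scalar $c_j$ depends on $x_j$ only through $\beta_j$, so it is constant in the direction $r_j$. Finally,
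$$\operatorname{div}_{x_j}\frac{r_j}{\|r_j\|^2}=\frac{n-d_j-2}{\|r_j\|^2}.$$
Together these give $\ell_j=2\operatorname{div}_{x_j}w_j$.

Fix all columns except $x_j$. The field $w_j$ is smooth off the subspace $\{r_j=0\}$, which has codimension at least three. The field and its first derivatives are bounded by a polynomial times $1+\|r_j\|^{-2}$, which is integrable against the conditional Gaussian density. Almost every line parallel to an axis misses the subspace, so we may integrate by parts along these lines. Step 2 then allows integration over the other columns, giving
$$\mathbb E\operatorname{div}_{x_j}w_j=\mathbb E\,(W^TXK)_{jj}.$$
Summing over $j$ and using (8) and $K\in\mathcal L$, we obtain
$$\mathbb E\operatorname{Tr}(\hat K_{\rm U}A)=\mathbb E\operatorname{Tr}\big(K(X^TW+W^TX)\big)=\operatorname{Tr}(KA).$$
Since $A$ is arbitrary, $\hat K_{\rm U}$ is unbiased.

*Step 4: Conditioning on $S$.* Given the earlier columns, change variables from $x_j$ to $S_{P_j,j}$, $S_{jj}$ and the unit vector $r_j/\|r_j\|$. Lebesgue measure becomes a constant times
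$$\det(X_{P_j}^TX_{P_j})^{-1/2}\,\|r_j\|^{n-d_j-2}\,dS_{P_j,j}\,dS_{jj}$$
times the uniform law of that unit vector. Doing this for $j=p,\dots,1$ gives, for measurable $F\ge0$,
$$\int F(X)\,dX=\mathrm{const}\cdot\int_{\mathcal L}\mathbb E_\xi\{\lambda F(Y)\}\,dS.$$
The density of $X$ is a function of $S$, so (4) equals $\mathbb E\{\hat K_{\rm U}\mid S\}$ almost surely. It is unbiased, and it has a finite $q$th moment by Jensen's inequality. By completeness it equals $\mathbb E\{U\mid S\}$ for every unbiased $U$. Jensen's inequality then shows that its MSE is minimal.

*Step 5: Decomposable graphs.* Let $F_j=P_j\cup\{j\}$ and differentiate in the direction $W$. By (8), the derivative of $\|r_j\|^2=\det\bar S_{F_j,F_j}/\det\bar S_{P_j,P_j}$ is $c_j$. The derivative of $\log\det\bar S_{P_j,P_j}$ is $2\operatorname{Tr}(Q_j^TW_{P_j})$. Hence
$$\ell_j=\operatorname{Tr}\big((\Phi(F_j)-\Phi(P_j))(X^TW+W^TX)\big).$$
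With the stated numbering and $D_1=\emptyset$, the set $P_j$ of a node $j\in C_k\setminus D_k$ consists of $D_k$ and the earlier nodes of $C_k\setminus D_k$. So $F_j$ is complete, and (8) gives $\hat K_{\rm U}=\sum_j(\Phi(F_j)-\Phi(P_j))$. This sum telescopes within each clique to (1). It is a function of $S$, so it also equals (4). ∎

## Appendix B. Regularity of the sufficient statistic

Theorems 2, 3 and 4 rest on the following fact.

**Lemma 1.** *Let $U$ be unbiased, let $M=\mathbb E\{U\mid S\}$, and fix $K\in\mathcal K$. Then $S$ has a density $f$ on $\mathcal L$ whose weak gradient is integrable and satisfies*
$$2\nabla f=(M-K)f. \tag{9}$$

*Proof.* Unbiasedness says that
$$\int U(X)e^{-\operatorname{Tr}(ZS)/2}\,dX=Z\int e^{-\operatorname{Tr}(ZS)/2}\,dX,\qquad Z\in\mathcal K.$$
Both sides are holomorphic on $\mathcal K+i\mathcal L$, so they agree there. Taking $Z=K-2iT$ gives
$$\mathbb E\{(M-K)e^{i\operatorname{Tr}(TS)}\}=-2iT\,\mathbb E\,e^{i\operatorname{Tr}(TS)},\qquad T\in\mathcal L.$$
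By uniqueness of Fourier transforms, the law $\mu$ of $S$ satisfies $2\nabla\mu=(M-K)\mu$ as a distribution. A finite measure whose first derivatives are finite measures is absolutely continuous [11, Lemma 2.1.1]. This proves (9). ∎

We choose a version of $f$ that is absolutely continuous on almost every coordinate line. On such a line, $f$ tends to zero at infinity and $\sup f\le\int|\partial_ef|\,dS_e$. Consequently, for every measurable function $\phi$ of the coordinates other than $S_e$,
$$\mathbb P(|S_e-\phi|\le\epsilon)\le2\epsilon\int_{\mathcal L}|\partial_ef|=O(\epsilon). \tag{10}$$

*Proof of Theorem 2.* Since $S$ has a density, $n\ge\mathrm{gcr}$ and $n\ge\omega$. A subgraph with $s$ nodes and minimum degree $\delta$ contributes at least $s+s\delta/2$ coordinates of $S$. They are polynomials in $ns$ variables, so their range is a null set if $n<1+\delta/2$. Hence $\mathrm{gcr}\ge1+\delta/2$.

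Take a node $j$ in a clique of size $\omega$. Let $\rho$ be the squared distance from $x_j$ to the span of the other columns of the clique. Then $\rho=S_{jj}-\phi$, where $\phi$ depends only on other coordinates of $S$. Moreover, $\rho$ is a multiple of a $\chi^2_{n-\omega+1}$ variable.

On almost every line in the direction $S_{jj}$, the density vanishes where $\rho\le0$. On $\{0\le\rho\le\epsilon\}$ it is therefore at most the integral of $|\partial_{jj}f|$ over that interval. By (9) and Hölder's inequality, as $\epsilon\to0$,
$$\mathbb P(\rho\le\epsilon)\le\frac\epsilon2\,\mathbb E\{|M_{jj}-K_{jj}|\,1_{\rho\le\epsilon}\}\le o(\epsilon)\,\mathbb P(\rho\le\epsilon)^{1-1/q}.$$
Thus $\mathbb P(\rho\le\epsilon)=o(\epsilon^q)$. This probability has exact order $\epsilon^{(n-\omega+1)/2}$, so $n-\omega+1>2q$. ∎

*Proof of Theorem 4.* The density vanishes almost everywhere outside $\mathcal Q$. By (9), it suffices to prove $\int H_e\,\partial_ef=-\int f\,\partial_eH_e$ for each $e$.

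On almost every line in the direction $e$, write $h=H_e$. The functions $hf'$ and $h'f$ are integrable on the line, and the open set $\{f>0\}$ lies in $\mathcal Q$. Consider one of its component intervals. There $(hf)'$ is integrable, so $hf$ has limits at both ends.

Since $f\to0$ at each end, $f'/f$ is not integrable near either end. But $(hf)(f'/f)$ is integrable, so both limits are zero. Hence $hf'+h'f$ integrates to zero over the interval. Sum over the intervals, note that $f'=0$ almost everywhere on $\{f=0\}$, and integrate over the lines. ∎

## Appendix C. The generic completion rank is not sufficient

We prove Theorem 3. We construct a graph in which an event of probability at least $c\eta^N$ determines one coordinate of $S$ from the others to within $O(\eta^{N+1})$. This will contradict (10).

*The graph.* Put $m=2a+1$ and $N=(a+m)ma$. The *hubs* are nodes $\alpha_i$ and $\alpha_{b,i}$, for $1\le i\le a$ and $b\in\mathbb Z_m$. Each $\alpha_i$ is adjacent to every other hub.

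The remaining nodes are divided into *blocks*. A block $B$ is a complete set of nodes $B_b$, $b\in\mathbb Z_m$, and $B_b$ is adjacent to $\alpha_{b,1},\dots,\alpha_{b,a}$. Each block also has *anchors*, which are adjacent to all its nodes.

The blocks form a rooted tree with depths $0,\dots,N$. The root has the single anchor $\alpha_1$. A block $B$ of depth less than $N$ has one child for each pair $(b,i)$, and the anchors of that child are $B_b$, $\alpha_i$ and $\alpha_{b,i}$.

List the $\alpha_i$ first, then the other hubs, and then the blocks by depth. Each node has at most $(m-1)+a+3$ earlier neighbors, so $\delta\le3a+3$.

*The generic completion rank.* The derivative of $X\mapsto\pi(X^TX)$ is onto if no nonzero $\Lambda\in\mathcal L$ satisfies $X\Lambda=0$. We verify this for generic $X$ with $m+3=2a+4$ rows, treating the blocks from the deepest upward.

Suppose the columns of $\Lambda$ indexed by the children of $B$ vanish. By symmetry, column $B_b$ is supported on $B$, its anchors, and $\alpha_{b,1},\dots,\alpha_{b,a}$. The equations $X\Lambda_{V,B}=0$ form a linear system in these entries, with $\Lambda_{B,B}$ symmetric. Its solution is unique for generic $X$ if it is unique for one choice of $X$.

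Assign the basis vector $e_b$ to $B_b$, distinct further basis vectors to the anchors, and $e_{b+i}$ to each $\alpha_{b,i}$ that is not an anchor. The equations force the anchor coefficients to vanish. They also force $\Lambda_{B_c,B_b}=0$ unless $c-b\in\{1,\dots,a\}$ modulo $m$. The residues $c-b$ and $b-c$ cannot both lie in this set, so $\Lambda_{B,B}=0$. The hub coefficients then vanish as well.

After all blocks are treated, each column $\alpha_{b,i}$ is a relation among $a+1$ generic vectors, and so vanishes. The same then holds for the columns $\alpha_i$. Thus $\mathrm{gcr}\le2a+4$.

*Nonexistence of an unbiased estimator.* Let $n=a+m=3a+1$, and identify each node with its data column in $\mathbb R^n$. For each block define the square matrices
$$F_B=[\alpha_1,\dots,\alpha_a,B_0,\dots,B_{m-1}],\qquad \Gamma_B=F_B^TF_B.$$
Let $\Omega_\eta$ be the event that $\|F_B-I\|\le1/2$ for all $B$, and $\|\alpha_{b,i}-\alpha_i\|\le\eta$ for all $b,i$. Only the last $ma$ conditions involve $\eta$. Hence $\mathbb P(\Omega_\eta)\ge c\eta^{nma}=c\eta^N$ for small $\eta$. Constants here and below may depend on the graph, but not on $\eta$.

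Let $e$ be the edge from $\alpha_1$ to node $0$ of the root. Call a quantity *known* if it is a function of the coordinates of $S$ other than $S_e$. All entries of $\Gamma_B$ are known, except possibly $\gamma_{B,b,i}=\alpha_i^TB_b$.

We claim that for $t=1,\dots,N+1$, every $\gamma_{B,b,i}$ at depth at most $N+1-t$ has a known approximation with error $O(\eta^t)$ on $\Omega_\eta$. For $t=1$, use $\alpha_{b,i}^TB_b$. For the inductive step, let $B'$ be the child of $B$ indexed by $(b,i)$. Since $F_{B'}$ is invertible,
$$\gamma_{B,b,i}=\alpha_{b,i}^TB_b-g^T\Gamma_{B'}^{-1}(F_{B'}^TB_b),\qquad g=F_{B'}^T(\alpha_{b,i}-\alpha_i).$$
The first term is known. The vector $g$ is known and is $O(\eta)$. Each entry of $\Gamma_{B'}$ and of $F_{B'}^TB_b$ is either known or a $\gamma$ of $B'$ or $B$. Substitute their approximations of order $t$. Since $\Gamma_{B'}\succeq I/4$, the resulting error is $O(\eta^{t+1})$, which proves the claim.

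At the root, the claim provides a known $\phi$ with
$$\mathbb P\big(|S_e-\phi|\le C\eta^{N+1}\big)\ge c\eta^N$$
for all small $\eta$. By (10), no unbiased estimator exists with $3a+1$ samples. None exists with fewer, since samples can be discarded. ∎

## Appendix D. Risk of the MLE on bipartite graphs

We prove the MLE bound in Theorem 6, for $K=I$ and large $m$. The MLE exists almost surely because $n\ge\delta+1$ [7]. Write $\hat K=\hat K_{\rm MLE}$, $k_i=\hat K_{ii}$ and $t=\operatorname{Tr}\hat K$. The smaller part is $\{1,\dots,m\}$, and $p=3m$. By (7), $\operatorname{Tr}(\hat K\bar S)=np$.

*Step 1: A polynomial moment bound.* For $i\le m$, let $v_i=x_i/(2\|x_i\|^2)$. For $j>m$, let $v_j$ be the minimum norm solution of
$$x_j^Tv_j=1/2,\qquad x_i^Tv_j=-v_i^Tx_j\quad(i\le m).$$
The matrix $\Psi=[v_1,\dots,v_p]$ satisfies $\pi(X^T\Psi+\Psi^TX)=I$. Hence
$$t=2\operatorname{Tr}(\hat KX^T\Psi)\le2\|X\hat K^{1/2}\|\,\|\Psi\hat K^{1/2}\|\le2\sqrt{npt}\,\|\Psi\|,$$
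so $t\le4np\|\Psi\|^2$. For $j>m$,
$$\|v_j\|^2\le\operatorname{Tr}\big\{([X_{(1)},x_j]^T[X_{(1)},x_j])^{-1}\big\}\Big(1+\sum_{i\le m}\frac{\|x_j\|^2}{\|x_i\|^2}\Big).$$
The trace is a sum of $m+1$ variables distributed as $1/\chi^2_{n-m}$. They are bounded in $L^{12/5}$ because $n-m\ge5$. Each ratio in the second factor is bounded in $L^{36}$, as is $\|v_i\|^2$ for $i\le m$. Hölder's inequality gives
$$\|t\|_{L^{9/4}}=O(m^5). \tag{11}$$

*Step 2: The trace on a typical event.* Let
$$\Theta=\frac1n\Big(X_{(1)}X_{(1)}^T-\tfrac12X_{(2)}X_{(2)}^T\Big),\qquad \theta_i=\frac{x_i^T\Theta x_i}{\|x_i\|^2}.$$
Let $\Omega$ be the event on which:

- $n/2\le S_{ii}\le2n$ for all $i$;
- $\|\Theta\|_{\rm op}\le9$;
- $\theta_i\ge1/4$ for $i\le m$, and $\theta_i\le-1/4$ for $i>m$.

For $i\le m$, the variable $n\theta_i$ has the form $\chi^2_n+\chi^2_{m-1}-\frac12\chi^2_{2m}$. For $i>m$, it has the form $\chi^2_m-\frac12\chi^2_n-\frac12\chi^2_{2m-1}$. The operator norm of an $n\times k$ standard Gaussian matrix exceeds $\sqrt n+\sqrt k+s$ with probability at most $e^{-s^2/2}$. This bound and chi-squared concentration give $\mathbb P(\Omega^c)\le e^{-cm}$.

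Put $\epsilon=1/648$ and $\tilde X=[e^{-\epsilon\Theta/2}X_{(1)},\,e^{\epsilon\Theta/2}X_{(2)}]$. This transformation preserves all inner products between the two parts. On $\Omega$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$\|\tilde x_i\|^2\le(1-\epsilon/4+81\epsilon^2)\|x_i\|^2=(1-\epsilon/8)\|x_i\|^2.$$
Consequently,
$$np=\operatorname{Tr}(\hat K\tilde X^T\tilde X)+\sum_ik_i\big(\|x_i\|^2-\|\tilde x_i\|^2\big)\ge\frac{\epsilon nt}{16},$$
so $t=O(m)$ on $\Omega$.

*Step 3: The Frobenius norm.* Write $j\sim i$ for neighbors. The neighbors of $i$ are mutually nonadjacent, so $\hat K\succ0$ implies $\sum_{j\sim i}\hat K_{ij}^2/k_j\le k_i$. By (7) and the Cauchy–Schwarz inequality,
$$k_iS_{ii}\le n+\Big(k_i\sum_{j\sim i}S_{ij}^2k_j\Big)^{1/2}\le n+\frac{k_iS_{ii}}2+\frac1{2S_{ii}}\sum_{j\sim i}S_{ij}^2k_j.$$
Put $g_{ij}=x_i^Tx_j/\|x_j\|$ and $G_j=\sum_{i\sim j}g_{ij}^4$. On $\Omega$, we obtain $k_i\le4+(8/n)\sum_{j\sim i}g_{ij}^2k_j$. The triangle inequality then gives
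$$\Big(\sum_ik_i^2\Big)^{1/2}\le4\sqrt p+\frac{8t}n\max_jG_j^{1/2}.$$
For fixed $j$, the $g_{ij}$ are independent standard normal variables. Thus $\mathbb EG_j\le3p$ and $\operatorname{Var}G_j\le96p$, and
$$\mathbb E\max_jG_j\le3p+\Big(\sum_j\operatorname{Var}G_j\Big)^{1/2}\le13p.$$
It follows that $\mathbb E\{1_\Omega\sum_ik_i^2\}=O(m)$.

Let $L$ be diagonal, with entries $1$ on one part and $-1$ on the other. Both $\hat K$ and $L\hat KL$ are positive definite, so
$$0\le\operatorname{Tr}(\hat KL\hat KL)=2\sum_ik_i^2-\|\hat K\|^2.$$
Hence $\mathbb E\{1_\Omega\|\hat K\|^2\}=O(m)$. On the complement, $\|\hat K\|\le t$ and (11) give
$$\mathbb E\{1_{\Omega^c}\|\hat K\|^2\}\le\|t\|_{L^{9/4}}^2\,\mathbb P(\Omega^c)^{1/9}=o(1).$$
Finally, $\|\hat K-I\|^2\le\|\hat K\|^2+p$, so $\mathrm{MSE}(\hat K_{\rm MLE})=O(m)$. ∎
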